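# On the Learning Coefficient of Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian free energy of an over-parameterized model grows like $\lambda\log n$, where the *learning coefficient* $\lambda$ takes the place of half the parameter count. This coefficient is known for linear networks. For ReLU networks, which are not analytic, one has had to rely mainly on upper bounds and numerical estimates.

We determine the learning coefficient and its multiplicity for bias-free two-layer ReLU networks, for every width, every input dimension $d\ge2$, every output dimension $K$, and every nonzero teacher with non-parallel neurons. Our starting point is that the population loss measures the expected separation of two multisets of neurons, with the input acting as the random parameter. The Hölder exponent $3/2$, found by Davidson and Dym for ReLU multiset embeddings, then enters the answer: in a wide network each redundant neuron costs $\min\{K/2,(d-1)/3\}$. We also compute local coefficients of networks with replicated neurons, and the coefficient of networks with biases.

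## 1 Introduction

Parameter counting is a poor measure of the complexity of a neural network, since many parameter vectors represent the same function. Singular learning theory (Watanabe, 2009) replaces it with the exponent $\lambda$ at which the prior volume of $\epsilon$-accurate parameters decays. This exponent governs the marginal likelihood and the Bayes generalization error, and it is the penalty in the singular BIC (Drton & Plummer, 2017). Its local version is used to measure the complexity of trained networks (Lau et al., 2025).

Exact values are scarce. They are known for linear networks with two layers (Aoyagi & Watanabe, 2005) or more (Aoyagi, 2024), and for special cases of networks with smooth activations (Aoyagi, 2019). For ReLU networks, Wei et al. (2023) estimate $\lambda$ numerically, and Nagayasu & Watanabe (2023) prove upper bounds by switching redundant neurons off. To our knowledge, the exact value has remained open even with one hidden layer. A lower bound must account for every way in which redundant neurons can almost cancel, and the usual tool for this, resolution of singularities, is designed for analytic models.

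We use an idea from a different subject. Davidson & Dym (2025) study the multiset embedding
$$\{\theta_1,\dots,\theta_N\}\mapsto\sum_i\mathrm{ReLU}(\theta_i\cdot y-t)$$
with random parameters $(y,t)$. They show that it is lower Hölder *in expectation*, with sharp exponent $3/2$ in mean square. A two-layer network has the same form with the roles exchanged: the neurons are the multiset and the input is $(y,t)$. We extend their estimate to vector weights, which may cancel, and turn it into a volume computation.

**Main results: networks without biases.** Suppose that the teacher has $r$ neurons and the student has $r+q$. We prove that
$$\lambda=\frac{r(d+K-1)}2+\min\left\{\frac{qK}2,\ \frac{q(d-1)}3+\frac{\rho(q)}6\right\},$$
where
$$\rho(q)=\sum_{j=1}^{\min(K,d)-1}\min\{q,\ |K-d|+2j-1\}.$$
The first option switches the redundant neurons off. The second makes all of them near copies of one teacher neuron. Table 1 shows when each is optimal. In particular, switching off is strictly suboptimal for square maps, $K=d$, such as autoencoders.

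| Dimensions | Optimal use of $q\ge1$ redundant neurons |
|---|---|
| $K\le\frac23(d-1)$ | switch off |
| $\frac23(d-1)<K<d-1$ | switch off for small $q$, copy for large $q$ |
| $K\ge d-1$ | copy |

*Table 1: The three regimes of Theorem 4.1.*

**Main results: local coefficients and biases.** We compute the local coefficient at networks obtained by replicating teacher neurons. For networks with biases and light-tailed inputs, we show that $\lambda=r(d+K)/2$ at every width. With or without biases, the expected free energy is $\lambda\log n+O(\log\log n)$.

**Notation.** We write $D=d-1$, and $|\cdot|$ for the Euclidean or Frobenius norm. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend on the dimensions, the teacher, the prior and the input law. They do not depend on the student, on $n$, or on $\epsilon$, which is always assumed small.

## 2 General framework

The *student* is the network
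$$f_\omega(x)=\sum_{i=1}^m a_i\,\mathrm{ReLU}(w_i\cdot x),\qquad a_i\in\mathbb R^K,\ w_i\in\mathbb R^d.$$
Its parameter $\omega$ lies in $[-B,B]^{m(K+d)}$. The prior $\pi$ has a density on this cube that is bounded above and away from zero.

The *teacher* $f^*$ is a network of width $r$, where $1\le r\le m$, with parameters in $(-B,B)$. We assume that all $a_j^*$ and $w_j^*$ are nonzero, and that no two $w_j^*$ span the same line. Put $q=m-r$ and
$$L(\omega)=\mathbb E_x|f_\omega(x)-f^*(x)|^2,\qquad V(\epsilon)=\pi\{L\le\epsilon\}.$$

**Definition 2.1.** The model has *learning coefficient* $\lambda$ and *multiplicity* $\mu$ if
$$V(\epsilon)\asymp\epsilon^\lambda\log^{\mu-1}(1/\epsilon).$$

We make three remarks. First, for analytic losses these are the real log canonical threshold and its order (Watanabe, 2009). We still call $\lambda$ the learning coefficient when $V(\epsilon)/\epsilon^\lambda$ is only known to lie between two powers of $\log(1/\epsilon)$.

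Second, the *local* coefficient and multiplicity at a zero of $L$ are defined by restricting $\pi$ to a sufficiently small neighborhood of that zero.

Third, the standard link between $\lambda$ and the free energy assumes analyticity, so we prove it for our model. Given independent observations $(x_i,f^*(x_i)+\xi_i)$ with independent noise $\xi_i\sim N(0,I_K)$, let $R_n(\omega)$ be the likelihood ratio of $f_\omega$ to $f^*$. The normalized free energy is $\mathcal F_n=-\log\int R_n\,d\pi$. Its expectation is the cumulative Kullback–Leibler risk of Bayesian prediction.

**Proposition 2.2.** *Suppose that $\mathbb Ee^{c|x|}<\infty$ for some $c>0$, and that the model, with or without biases, has learning coefficient $\lambda$. Then $\mathbb E\mathcal F_n=\lambda\log n+O(\log\log n)$.*

All proofs are in the appendices.

## 3 Networks as multiset embeddings

**Standing assumptions:** Except in Section 4.3, $d\ge2$, and the measure
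$$A\mapsto\mathbb E\big[|x|^2\,\mathbf 1\{x/|x|\in A\}\big]$$
on the unit sphere has a density that is bounded above and away from zero. Every nondegenerate Gaussian qualifies, as do the uniform laws on a centered sphere, ball or cube. By homogeneity, $L\gtrsim\int_O|f_\omega-f^*|^2\,dx$ for every fixed bounded set $O$.

Fix a unit vector $u$, which we call a *chart*. For a neuron with $w\cdot u\ne0$, write
$$w=\beta(u-\theta),\qquad \theta\in u^\perp\cong\mathbb R^D,\qquad c=|\beta|a.$$
We call $\theta$ its *position* and $c$ its *weight*. Teacher neurons have positions $\theta_j^*$, which are distinct, and weights $c_j^*\ne0$. For $x=tu+y$ with $y\in u^\perp$,
$$f_\omega(x)-f^*(x)=\sum_{i=1}^{N}c_i\,\mathrm{ReLU}(\theta_i\cdot y-t)+(\text{a function affine in }t).\tag{1}$$
Here $N=m+r$, and teacher neuron $j$ enters the sum with weight $-c_j^*$.

**3.1 Upper bound.** Splitting a neuron is cheap as long as two moments are preserved.

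**Lemma 3.1.** *Let $T$ be a set of students whose $\beta_i$ have the same sign as that of teacher neuron $j$. The mean squared difference between their sum and that neuron is*
$$\lesssim\Big|\sum_Tc_i-c_j^*\Big|^2+\Big|\sum_Tc_i(\theta_i-\theta_j^*)^\top\Big|^2+\sum_T|c_i|^2|\theta_i-\theta_j^*|^3.$$

The cube arises as in the $\pm\epsilon$ example of Davidson & Dym (2025). Two kinks at distance $\delta$ produce a nonlinear error of size $\delta$, on an event of probability about $\delta$.

**3.2 Lower bound.** Call $S\subseteq\{1,\dots,N\}$ *$\delta$-isolated* if $|\theta_i-\theta_k|\ge\delta$ whenever $i\in S$ and $k\notin S$.

**Lemma 3.2.** *Let $g(y,t)$ have the form (1). Let $Y\subset\mathbb R^D$ be a ball and $I$ a bounded interval. Suppose that $S$ is $\delta$-isolated and that $[\theta_i\cdot y-\delta,\theta_i\cdot y+\delta]\subseteq I$ for all $i\in S$ and $y\in Y$. Then*
$$\delta^3\left(\Big|\sum_Sc_i\Big|^2+\Big|\sum_Sc_i\theta_i^\top\Big|^2\right)\le C(N,K,Y,I)\int_{Y\times I}|g|^2.$$

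Nothing is assumed about signs or distances inside $S$, and the exponent does not depend on $N$. For smooth activations, matching higher moments makes the exponent grow with $N$ (Davidson & Dym, 2025). This difference is what allows a closed formula for ReLU.

## 4 Learning coefficients

Let
$$\mathcal E=\{|K-d|+2j-1:\ 1\le j\le\min(K,d)-1\},$$
so that $\rho(k)=\sum_{e\in\mathcal E}\min(k,e)$. Define
$$\nu(k)=\mathbf 1\{k\in\mathcal E\},\qquad \lambda_{\rm off}(k)=\frac{kK}2,\qquad \lambda_{\rm copy}(k)=\frac{kD}3+\frac{\rho(k)}6.$$

### 4.1 The global coefficient

**Theorem 4.1.** *Under the standing assumptions,*
$$\lambda=\frac{r(K+D)}2+\Lambda,\qquad \Lambda=\min\{\lambda_{\rm off}(q),\lambda_{\rm copy}(q)\}.$$
*If $q=0$ then $\mu=1$. Otherwise,*
$$\mu=\begin{cases}1&\text{if }\lambda_{\rm off}(q)<\lambda_{\rm copy}(q),\\ 1+\nu(q)&\text{if }\lambda_{\rm off}(q)>\lambda_{\rm copy}(q),\\ 2+\nu(q)&\text{if }\lambda_{\rm off}(q)=\lambda_{\rm copy}(q).\end{cases}$$

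For scalar outputs this gives $\lambda=(rd+q)/2$ when $d\ge3$, and $\lambda=r+q/3$ when $d=2$. For $d=5$ and $K=3$, switching off is optimal up to $q=8$, and copying is optimal from then on. Since $\rho(q)\le(K-1)D$, the ratio $\lambda/q$ always tends to $\min\{K/2,D/3\}$ as $q\to\infty$.

**Proof idea: switching off versus copying.** Switching a neuron off confines its $K$ output weights to scale $\epsilon^{1/2}$. By Lemma 3.1, copying confines its $D$ position coordinates only to scale $\epsilon^{1/3}$. The first moment of the copies must still vanish to accuracy $\epsilon^{1/2}$. This is a condition on a matrix product at relative accuracy $\epsilon^{1/6}$, and it accounts for $\rho(q)/6$.

The main work is to exclude everything else, such as nested clusters of cancelling neurons. We arrange an arbitrary student in a forest in which every subtree is isolated. Lemma 3.2 then gives one cubic constraint per edge. After a volume-preserving change of variables, these are the same constraints as for copies of a single neuron.

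### 4.2 Local coefficients

At replicated neurons the exponent $1/3$ appears in all dimensions.

**Theorem 4.2.** *Let $\omega^\circ$ be an interior point of the cube with the following form. Teacher neuron $j$ is replaced by $k_j+1$ neurons $(p_ia_j^*,w_j^*)$, where the $p_i$ are positive and sum to one. The remaining $s$ neurons have $a_i=0$, and their nonzero $w_i$ are parallel neither to each other nor to any $w_j^*$. Under the standing assumptions, the local coefficient and multiplicity at $\omega^\circ$ are*
$$\frac{r(K+D)}2+\lambda_{\rm off}(s)+\sum_j\lambda_{\rm copy}(k_j)\qquad\text{and}\qquad 1+\sum_j\nu(k_j).$$

### 4.3 Networks with biases

Now let the neurons be $a_i\,\mathrm{ReLU}(w_i\cdot x+b_i)$ with $b_i\in[-B,B]$. The assumptions on the teacher are imposed on the vectors $(w_j^*,b_j^*)$. A redundant neuron can now move its kink away from the data.

**Theorem 4.3.** *Suppose that $\mathbb Ee^{c|x|}<\infty$ for some $c>0$, and that each hyperplane $w_j^*\cdot x+b_j^*=0$ meets an open ball on which the input has a density bounded away from zero. Then $\lambda=r(d+K)/2$. If the input is bounded, then $\mu=1$.*

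## 5 Related work

**Learning coefficients.** The closest result is the upper bound of Nagayasu & Watanabe (2023), which also covers deep networks. Our use of inactive neurons in Theorem 4.3 follows theirs, and our contribution there is the matching lower bound. Aoyagi (2025) approaches ReLU units through the linear theory. Coefficients of linear networks are multiples of $1/2$, while the thirds in Theorem 4.1 come from moving activation boundaries. The number $\rho(q)/2$ is itself a reduced rank regression coefficient of Aoyagi & Watanabe (2005). We rederive it because we need a version with unequal scales. Recent exact computations concern polynomial networks (Graziani, 2026) and two-parameter models (Sergeant-Perthuis et al., 2026).

**Cubic degeneracy.** Cubic growth of the loss near duplicated neurons is known in optimization (Zhou et al., 2021; Xu & Du, 2023; Tsikouras et al., 2026). Lemma 3.1 is essentially the residual decomposition of Zhou et al., who also obtain lower bounds from test functions. The proof of Lemma 3.2 follows Davidson & Dym (2025) in reducing to one dimension by a random projection.

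**Overfitted mixtures.** Rousseau & Mengersen (2011) found a similar choice between emptying and merging components in smooth mixtures. There the outcome is decided by a Dirichlet hyperparameter. Here it is decided by the architecture.

## 6 Summary and Limitations

Viewing a network as a random embedding of its neurons gives the exact learning coefficient of two-layer ReLU models. We do not treat deeper networks, the zero teacher, or teachers with antiparallel neurons. Our constants are not uniform in the dimensions or the teacher. Finally, although we determine the multiplicity of the volume, we do not identify the coefficient of $\log\log n$ in the free energy.

## A Stability proofs

**Proof of Lemma 3.1.** Put $A=\pm(u-\theta_j^*)\cdot x$ and $h_i=\pm(\theta_i-\theta_j^*)\cdot x$, using the common sign of the $\beta$'s. Student $i$ computes $c_i\,\mathrm{ReLU}(A-h_i)$, and
$$\mathrm{ReLU}(A-h_i)=\mathrm{ReLU}(A)-h_i\mathbf 1\{A>0\}+e_i,\qquad |e_i|\le|h_i|\,\mathbf 1\{|A|\le|h_i|\}.$$
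Since $|u-\theta_j^*|\ge1$, the last event confines $x/|x|$ to a band of spherical measure $\lesssim|\theta_i-\theta_j^*|$. Hence $\mathbb Ee_i^2\lesssim|\theta_i-\theta_j^*|^3$. Multiplying by $c_i$, summing, and subtracting $c_j^*\mathrm{ReLU}(A)$ gives the three terms. ∎

**Proof of Lemma 3.2.** We may assume that $S$ is nonempty, so $\delta\le|I|$. Let $M=\sum_Sc_i\theta_i^\top$.

For any vector $z$, the fraction of $Y$ on which $|z\cdot y|<\tau|z|$ is at most $C_Y\tau$. By a union bound, there is $\tau=\tau(N,Y)\in(0,1)$ such that, on at least half of $Y$, we have $|z\cdot y|\ge\tau|z|$ simultaneously for all differences $z=\theta_i-\theta_k$ and for the longest row of $M$. Fix such a $y$ and put $t_i=\theta_i\cdot y$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-1,1)$ with $\chi(0)=1$, and let
$$\varphi(t)=1-\prod_{i\in S}\left(1-\chi\Big(\frac{t-t_i}{\tau\delta}\Big)\right).$$
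Then $\varphi(t_i)=\mathbf 1\{i\in S\}$. The support of $\varphi$ lies in $I$ and has measure at most $2N\delta$. For both $\psi=\varphi$ and $\psi=t\varphi$ we have $|\psi''|\le C\delta^{-2}$, and so $\int|\psi''|^2\le C\delta^{-3}$. Integrating by parts twice,
$$\int g(y,t)\psi''(t)\,dt=\sum_{i=1}^Nc_i\psi(t_i).$$
By Cauchy–Schwarz,
$$\Big|\sum_Sc_i\Big|^2+|My|^2\le C\delta^{-3}\int_I|g(y,t)|^2dt.$$
Finally, $|My|\ge\tau|M|/\sqrt K$. Integrate over the good half of $Y$. ∎

## B Volume computations

### B.1 Matrix products

For independent standard Gaussians $g_i\in\mathbb R^{K-1}$ and $h_i\in\mathbb R^D$, let
$$\Phi(z_1,\dots,z_k)=\mathbb E\exp\Big(-\tfrac12\Big|\sum_{i=1}^kz_ig_ih_i^\top\Big|^2\Big).$$
Let $U_k(z)$ be the volume of the set of $(A,H)\in\mathbb R^{(K-1)\times k}\times\mathbb R^{k\times D}$ with $|A|,|H|\le1$ and $|AH|\le1/z$.

**Lemma B.1.** *Let $z_1\ge\dots\ge z_k\ge z_{k+1}=1$ and $x_l=\log_2(z_l/z_{l+1})$. Then*
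$$\Phi(z_1,\dots,z_k)\lesssim\prod_{l=1}^k2^{-\rho(l)x_l}(1+x_l)^{\nu(l)}.\tag{2}$$
*Moreover, for $z\ge1$,*
$$U_k(z)\asymp z^{-\rho(k)}\log^{\nu(k)}(2z).\tag{3}$$

*Proof.* Both claims are trivial for $K=1$. Otherwise, let $G$ be a standard Gaussian $(K-1)\times D$ matrix with singular values $\sigma_1\le\dots\le\sigma_p$, where $p=|\mathcal E|$. Write $e^{-|Z|^2/2}=\mathbb E_Ge^{\mathrm i\langle G,Z\rangle}$ and integrate out the $g_i$ and $h_i$. This gives
$$\Phi=\mathbb E_G\prod_{j=1}^p\prod_{i=1}^k(1+z_i^2\sigma_j^2)^{-1/2}.$$
The density of the singular values (Muirhead, 1982, Section 3.2) is proportional to
$$\prod_j\sigma_j^{|K-d|}e^{-\sigma_j^2/2}\prod_{i<j}(\sigma_j^2-\sigma_i^2)\ \le\ \prod_j\sigma_j^{e_j-1}e^{-\sigma_j^2/2},\tag{4}$$
where $e_1<\dots<e_p$ are the elements of $\mathcal E$. Therefore $\Phi\lesssim\prod_{e\in\mathcal E}I_e$, with
$$I_e=\int_0^\infty\sigma^{e-1}e^{-\sigma^2/2}\prod_{i=1}^k\min\{1,(z_i\sigma)^{-1}\}\,d\sigma.$$

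If $e>k$, bound every minimum by $(z_i\sigma)^{-1}$ to get $I_e\lesssim(z_1\cdots z_k)^{-1}$. If $e\le k$, split the integral at $1/z_e$ and $1/z_{e+1}$. On the three pieces, use that bound for the first $e-1$, $e$ and $\min(e+1,k)$ indices respectively, and bound the other minima by $1$. This gives $I_e\lesssim(z_1\cdots z_e)^{-1}(1+x_e)$. Since
$$\log_2(z_1\cdots z_{\min(e,k)})=\sum_lx_l\min(l,e),$$
we obtain (2).

For (3), take all $z_i=z$. The two sides of (4) are comparable when $\sigma_{j+1}\ge2\sigma_j$ for all $j$. This holds on the region
$$\sigma_j\in\begin{cases}4^{j-p-1}z^{-1}\,[1,2]&\text{if }e_j<k,\\ [1/z,2]&\text{if }e_j=k,\\ 4^j\,[1,2]&\text{if }e_j>k.\end{cases}$$
The three cases contribute factors of order $z^{-e_j}$, $z^{-k}\log(2z)$ and $z^{-k}$. Together with (2), this shows that $\Phi(z,\dots,z)$ has the order claimed in (3).

The Gaussian density is bounded below on bounded sets, so $U_k(z)\lesssim\Phi(z,\dots,z)$. Conversely, for $\ell\ge1$, scaling shows that the set where $\max\{|A|,|H|,z|AH|\}\le\ell$ has volume at most $\ell^{k(K-1+D)}U_k(z)$. Hence
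$$\Phi(z,\dots,z)\lesssim\sum_{\ell\ge1}e^{-(\ell-1)^2/2}\ell^{k(K-1+D)}U_k(z)\lesssim U_k(z).\qquad∎$$

### B.2 The model set

Let $Q:\mathbb R^K\to\mathbb R^{K-1}$ delete the first coordinate. Let $\mathcal M(\epsilon)$ be the set of $(F_i,v_i)_{i=1}^q\in(\mathbb R^K\times\mathbb R^D)^q$ such that
$$|F_i|,|v_i|\le1,\qquad |F_i|^2|v_i|^3\le\epsilon,\qquad \Big|\sum_iQF_iv_i^\top\Big|^2\le\epsilon.$$
Put $\gamma=\max\{0,K-D-\frac12\}$.

**Lemma B.2.** *With $\Lambda$ and $\mu$ as in Theorem 4.1,*
$$\mathrm{vol}\,\mathcal M(\epsilon)\asymp\int_{\mathcal M(\epsilon)}\prod_i|F_i|^{-\gamma}\asymp\epsilon^\Lambda\log^{\mu-1}(1/\epsilon).$$

*Proof.* Assume $q\ge1$. By monotonicity we may take $\epsilon=2^{-6T}$ with $T$ an integer. As $|F_i|\le1$, it suffices to bound the integral from above and the volume from below.

**Part 1: Upper bound.** Give index $i$ level $0$ if $|F_i|\le\sqrt\epsilon$. Give it level $j\in\{1,\dots,T\}$ if $8^{j-1}\sqrt\epsilon<|F_i|\le8^j\sqrt\epsilon$, in which case $|v_i|\le4^{1-j}$. At the cost of a factor $q!$, assume that the levels satisfy $j_1\ge\dots\ge j_q$. Set $j_0=T$, $j_{q+1}=0$ and $x_l=j_l-j_{l+1}$, so that $\sum_{l=0}^qx_l=T$. Write $K'=K-\gamma>0$.

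An index of level $0$ changes the matrix sum by at most $\sqrt\epsilon$. We drop it from that sum and integrate it out, which gives a factor $\lesssim\epsilon^{K'/2}$.

For the other $k$ indices, substitute $F_i=8^{j_i}\sqrt\epsilon\,\tilde F_i$ and $v_i=4^{-j_i}h_i$. The new variables are bounded, $|\tilde F_i|\ge1/8$, and $|\sum_i2^{j_i}Q\tilde F_ih_i^\top|\le q+1$. Their volume is therefore $\lesssim\Phi(2^{j_1},\dots,2^{j_k})$. By (2), this choice of levels contributes at most a constant times
$$\epsilon^{qK'/2}\,2^{(3K'-2D)\sum_{i=1}^qj_i}\prod_{l=1}^q2^{-\rho(l)x_l}(1+x_l)^{\nu(l)}=\prod_{l=0}^q2^{-6\Lambda_lx_l}(1+x_l)^{\nu(l)},$$
where
$$\Lambda_l=\frac{(q-l)K'}2+\lambda_{\rm copy}(l).$$

We now locate the minimizers of $\Lambda_l$.

- If $K\le D$, then $K'=K$. The sequence $\Lambda_l$ is concave, and it is not constant because $6(\Lambda_1-\Lambda_0)=2D-2K-1$ is odd. Its minimum is thus attained only at endpoints, where its values are $\lambda_{\rm off}(q)$ and $\lambda_{\rm copy}(q)$.
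- If $K>D$, the increments of $\lambda_{\rm copy}$ are at most $D/3+D/6<K'/2$. The only minimizer is $l=q$, and $\lambda_{\rm copy}(q)<\lambda_{\rm off}(q)$.

In both cases the minimum is $\Lambda$. Factor out $2^{-6\Lambda T}=\epsilon^\Lambda$ and sum over $(x_l)$. Each non-minimizing $l$ gives a convergent series. If $q$ is a minimizer, it gives a factor of at most $(1+T)^{\nu(q)}$. If both endpoints are minimizers, there are at most $T+1$ ways to divide the remainder between $x_0$ and $x_q$. The total is $\lesssim\epsilon^\Lambda T^{\mu-1}$.

**Part 2: Lower bound.** For $0\le j\le T$, take
$$F_i=8^j\sqrt\epsilon\,(\alpha_i,g_i/2),\qquad v_i=4^{-j}h_i,\qquad \alpha_i\in[\tfrac14,\tfrac12].$$
Here the $g_i$ are the columns of $A$, the $h_i$ are the rows of $H$, and $(A,H)$ ranges over the set defining $U_q(2^j)$. These regions lie in $\mathcal M(\epsilon)$. They are disjoint, because the first coordinate of $F_1$ determines $j$. By (3), their total volume is
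$$\gtrsim\sum_{j=0}^T2^{-6[(T-j)\lambda_{\rm off}(q)+j\lambda_{\rm copy}(q)]}(1+j)^{\nu(q)}\gtrsim\epsilon^\Lambda T^{\mu-1}.\qquad∎$$

## C Proof of Theorem 4.1

In a given chart, let $O_j$ be an orthogonal matrix that sends $c_j^*$ to the first coordinate axis, and put $Q_j=QO_j$. Let $\Delta$ be the minimum of $1$ and the distances between teacher positions.

We will use a *gap argument*. Given a teacher position and $\delta>0$, divide $[0,\delta)$ into $m+1$ equal half-open intervals. One of them contains none of the $m$ distances from the students to that position. The teacher neuron and the students before this gap are at distance at least $\delta/(m+1)$ from the students beyond it.

### Part 1: Upper bound on the volume

**Step 1: Charts.** By compactness there are finitely many charts and a $\kappa>0$ such that any $N$ unit vectors all have inner product at least $\kappa$ in absolute value with one of the charts. We ignore the null set where some $w_i=0$. It thus suffices to fix one chart and assume that all positions have norm at most $R=1/\kappa$. The weights are bounded as well.

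Apply Lemma 3.2 with $Y$ the unit ball and $I=[-3R,3R]$. If $L\le\epsilon$, then every $\delta$-isolated set $S$ with $\delta\le2R$ satisfies
$$\Big|\sum_Sc_i\Big|^2+\Big|\sum_Sc_i\theta_i^\top\Big|^2\lesssim\epsilon\,\delta^{-3}.\tag{5}$$

For one neuron, $da\,dw=|\beta|^{D-K}\,dc\,d\theta\,d\beta$, and $|c|/(B\sqrt K)\le|\beta|\le B\sqrt d$. Integrating out $\beta$ shows that the prior density of $(c_i,\theta_i)_{i\le m}$ is $\lesssim\prod_i|c_i|^{-\gamma}$. For $K>D$ this uses $|\beta|^{D-K}\lesssim|c|^{-\gamma}|\beta|^{-1/2}$.

**Step 2: Roots.** Assume $L\le\epsilon$. Call a student *heavy* if $|c_i|\ge\min_j|c_j^*|/(2m)$. Fix $j$, and let $\delta$ be the minimum of $\Delta/2$ and the distance from $\theta_j^*$ to the heavy students.

If $\delta>0$, the gap argument gives a $\delta/(m+1)$-isolated set made of teacher neuron $j$ and students that are not heavy. Its total weight has norm at least $|c_j^*|/2$, so (5) gives $\delta^3\lesssim\epsilon$. Hence each teacher position has a heavy student within distance $C_0\epsilon^{1/3}$. Choose one and call it the *root* $i_j$. For small $\epsilon$, the roots are at mutual distance at least $\Delta/2$.

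**Step 3: The forest.** We use the greedy rule of Imase & Waxman (1991). Place the roots first. Then place the other students in order of non-increasing $|c_i|$, making each a child of the nearest student already placed. Let $S_i$ consist of $i$ and its descendants, and define
$$F_i=\sum_{k\in S_i}c_k,\qquad v_i=\begin{cases}\theta_i-\theta_{\mathrm{parent}(i)}&\text{if $i$ is not a root},\\ \theta_i-\theta_j^*&\text{if }i=i_j.\end{cases}$$
The ordering ensures that $|F_i|\le m|c_i|$ for non-roots.

Consider the distance between the placed students inside $S_i$ and those outside it. For a non-root, this distance equals $|v_i|$ when $i$ is placed. For a root, it is at least $\Delta/2$ once all roots are placed. Every later student joins the nearer of the two sides. By the triangle inequality, its distance to the other side is at least half the current distance between the sides. The final distance is therefore at least $2^{-m}|v_i|$ for a non-root, and at least $2^{-m-1}\Delta$ for a root.

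**Step 4: Constraints.** Every non-root satisfies
$$|F_i|^2|v_i|^3\lesssim\epsilon.\tag{6}$$
If $|v_i|\le2^{m+1}C_0\epsilon^{1/3}$, this holds because $F_i$ is bounded. Otherwise, note that $S_i$ contains no root and that each teacher position is within $C_0\epsilon^{1/3}$ of a root. So $S_i$ is $2^{-m-1}|v_i|$-isolated among all $N$ points, and (5) applies.

Similarly, the tree $S_{i_j}$ together with teacher neuron $j$ is $2^{-m-2}\Delta$-isolated. Summing along paths to the root gives
$$\sum_{i\in S_{i_j}}c_i(\theta_i-\theta_j^*)^\top=\sum_{i\in S_{i_j}}F_iv_i^\top.$$
Hence (5) implies
$$|F_{i_j}-c_j^*|\lesssim\sqrt\epsilon,\qquad \Big|\sum_{i\in S_{i_j}}F_iv_i^\top\Big|\lesssim\sqrt\epsilon.\tag{7}$$
Since $Q_jc_j^*=0$ and $v_{i_j}$ is bounded, it follows that
$$\Big|\sum_{i\in S_{i_j}\setminus\{i_j\}}Q_jF_iv_i^\top\Big|\lesssim\sqrt\epsilon.\tag{8}$$

**Step 5: Integration.** There are finitely many forests, so fix one. The map $(c,\theta)\mapsto(F,v)$ is affine, and in each of its two blocks it is triangular with unit diagonal. It therefore preserves volume. The roots are heavy and $|F_i|\le m|c_i|$ elsewhere, so the density is $\lesssim\prod_{\text{non-roots}}|F_i|^{-\gamma}$.

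Fix the non-root variables. By (7), each $F_{i_j}$ lies in a ball of radius $O(\sqrt\epsilon)$ and is bounded away from zero. Given $F_{i_j}$, the second inequality in (7) confines $v_{i_j}$ to a ball of radius $O(\sqrt\epsilon)$. The roots thus contribute a factor $\lesssim\epsilon^{r(K+D)/2}$.

Replace each non-root $F_i$ in tree $j$ by $O_jF_i$, and add the matrices in (8) over $j$. Together with (6), this places the $q$ non-root pairs, after division by a constant, in $\mathcal M(C\epsilon)$. Lemma B.2 gives $V(\epsilon)\lesssim\epsilon^\lambda\log^{\mu-1}(1/\epsilon)$.

### Part 2: Lower bound on the volume

Fix a chart that is not orthogonal to any $w_j^*$. Suppose that bounded pairs $(F_i,v_i)_{i=1}^k$ satisfy
$$|F_i|^2|v_i|^3\lesssim\epsilon,\qquad\Big|\sum_iQ_jF_iv_i^\top\Big|\lesssim\sqrt\epsilon.$$
We build a *star* of $k+1$ students around teacher neuron $j$. Choose any $F_0,v_0$ with
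$$|F_0-c_j^*|\le\sqrt\epsilon,\qquad \Big|v_0+\sum_{i=1}^k\frac{F_i\cdot c_j^*}{|c_j^*|^2}\,v_i\Big|\le\sqrt\epsilon.$$
These choices have volume $\asymp\epsilon^{(K+D)/2}$. Set
$$c_0=F_0-\sum_{i=1}^kF_i,\quad \theta_0=\theta_j^*+v_0,\qquad c_i=F_i,\quad \theta_i=\theta_0+v_i\quad(1\le i\le k).$$
Let each $\beta_i$ range over a short fixed interval around the teacher's value.

Since $F_i$ is bounded, $|F_i||v_i|\lesssim\epsilon^{1/3}$, and so $|v_0|\lesssim\epsilon^{1/3}$. The cubic terms of Lemma 3.1 are then $\lesssim\epsilon$. The total weight is $F_0$. The first moment is $F_0v_0^\top+\sum_{i\ge1}F_iv_i^\top$, which has norm $|\sum_{i\ge1}Q_jF_iv_i^\top|+O(\sqrt\epsilon)$. The star therefore approximates teacher neuron $j$ with squared error $\lesssim\epsilon$.

Use $k=0$ for $j\ge2$. For $j=1$, use $k=q$ and $(O_1F_i,v_i)_i\in\eta\,\mathcal M(\epsilon)$, where the constant $\eta>0$ is small enough to keep all parameters in the cube. On this region all Jacobians are $\asymp1$. Thus
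$$V(C\epsilon)\gtrsim\epsilon^{r(K+D)/2}\,\mathrm{vol}\,\mathcal M(\epsilon),$$
and Lemma B.2 completes the proof. ∎

## D Local coefficients and biases

**Proof of Theorem 4.2.** Fix a chart valid at $\omega^\circ$. In a small neighborhood all $|\beta_i|\asymp1$, so all Jacobians are $\asymp1$.

Suppose $L\le\epsilon$. Each of the $s$ silent neurons is isolated at a constant scale, so (5) gives $|c_i|\lesssim\sqrt\epsilon$ for it. Each group of replicas, together with its teacher neuron, is also isolated at a constant scale. Arranging the group as a star therefore gives (7) and (8).

Let $\delta$ be the largest distance from a replica in group $j$ to $\theta_j^*$. If $\delta>0$, the replicas beyond the gap form a nonempty $\delta/(m+1)$-isolated set. Their weights are close to fixed positive multiples of $c_j^*$, so their sum has norm $\gtrsim1$. By (5), $\delta\lesssim\epsilon^{1/3}$.

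Substitute $v_i=\epsilon^{1/3}h_i$ for the non-roots. The component of each $F_i$ along $c_j^*$ is bounded, and (8) becomes the constraint defining $U_{k_j}$, up to constant rescaling. By (3), group $j$ contributes at most a constant times
$$\epsilon^{(K+D)/2+k_jD/3}\,U_{k_j}(\epsilon^{-1/6})\asymp\epsilon^{(K+D)/2+\lambda_{\rm copy}(k_j)}\log^{\nu(k_j)}(1/\epsilon),$$
where $U_0=1$. The silent neurons contribute $\epsilon^{sK/2}$.

For the reverse bound, build a star at each teacher neuron, with each non-root $F_i$ in a small fixed ball around $p_ic_j^*$ and with $|v_i|\le\epsilon^{1/3}$. Give the silent neurons weights $|c_i|\le\sqrt\epsilon$. These students lie in the neighborhood, have $L\lesssim\epsilon$, and occupy a volume of the same order. ∎

**Proof of Theorem 4.3.** Regard the network as a bias-free network on $\mathbb R^{d+1}$, evaluated at $(x,1)$. Positions now have dimension $d$.

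**Part 1: Upper bound on the volume.** Fix a chart as in Step 1 of Appendix C. If $B_j$ is the ball given for teacher neuron $j$, then homogeneity gives $L\gtrsim\int_{\Omega_j}|f_\omega-f^*|^2$, where
$$\Omega_j=\{s(x,1):1<s<2,\ x\in B_j\}.$$
This open set meets the hyperplane $t=\theta_j^*\cdot y$. It therefore contains a product $Y\times I$ for which the containment hypothesis of Lemma 3.2 holds whenever $|\theta_i-\theta_j^*|\le\eta$ and $\delta\le\eta$. Here $\eta\in(0,\Delta/3)$ is a constant.

Apply the gap argument with radius $\eta$, followed by Lemma 3.2. If $L\le\epsilon$, we obtain disjoint sets of students $T_j$ with
$$\Big|\sum_{T_j}c_i-c_j^*\Big|+\Big|\sum_{T_j}c_i\theta_i^\top-c_j^*\theta_j^{*\top}\Big|\lesssim\sqrt\epsilon.$$
Each $T_j$ contains a heavy student. Given the other students in $T_j$, its pair $(c,\theta)$ lies in a set of diameter $O(\sqrt\epsilon)$ on which its density is bounded. Summing over the finitely many choices of sets and heavy students gives $V(\epsilon)\lesssim\epsilon^{r(K+d)/2}$.

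**Part 2: Lower bound on the volume.** Give each teacher neuron one student with $(c,\theta)$ within $\sqrt\epsilon$ of $(c_j^*,\theta_j^*)$, and with $\beta$ in a short fixed interval around the teacher's value. Since ReLU is Lipschitz, their squared error is $\lesssim\epsilon$.

Give the other students $b_i\in[-B,-B/2]$ and $|w_i|\le c'/\log(1/\epsilon)$. They are active only when $|x|\ge B\log(1/\epsilon)/(2c')$. For small $c'$, the tail assumption makes their contribution $\lesssim\epsilon$. Hence
$$V(C\epsilon)\gtrsim\epsilon^{r(K+d)/2}\log^{-dq}(1/\epsilon).$$
For bounded inputs, a constant bound on $|w_i|$ suffices, and the logarithm disappears. ∎

## E Proof of Proposition 2.2

With $g=f_\omega-f^*$, we have
$$\log R_n(\omega)=\sum_{i=1}^n\Big(\xi_i\cdot g(x_i)-\tfrac12|g(x_i)|^2\Big).$$
Restricting the integral to $\{L\le1/n\}$ and applying Jensen's inequality gives $\mathbb E\mathcal F_n\le-\log V(1/n)+\frac12$. This is the required upper bound.

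For the lower bound we use square roots of likelihoods, as in Walker (2004). Uniformly in $\omega$, $|g(x)|\lesssim1+|x|$. For a large constant $C$, inputs with $|x|>C\log n$ contribute at most $1/n$ to $L$. On the remaining inputs $|g|^2\lesssim\log^2n$. Consequently,
$$\mathbb E\sqrt{R_n(\omega)}=\big(\mathbb Ee^{-|g(x)|^2/8}\big)^n\le\exp\Big(-c''\,\frac{nL(\omega)-1}{\log^2n}\Big).\tag{9}$$

Let $\delta=(\log n)^4/n$. Choose a $1/n$-net $\{\omega_k\}$ of the set $\{L>\delta\}$, consisting of $n^{O(1)}$ of its points. Moving $\omega$ by at most $1/n$ changes $\log R_n$ by at most
$$\Gamma=\frac Cn\sum_i(1+|x_i|)(1+|x_i|+|\xi_i|),$$
and $\mathbb E\Gamma=O(1)$. Hence
$$\int R_n\,d\pi\le e^\Gamma\Bigg[\Big(\int_{L\le\delta}R_n\,d\pi\Big)^{1/2}+\sum_k\sqrt{R_n(\omega_k)}\Bigg]^2.$$
Since $\mathbb ER_n(\omega)=1$, Jensen's inequality gives
$$-\mathbb E\mathcal F_n\le O(1)+2\log\Big(\sqrt{V(\delta)}+\sum_k\mathbb E\sqrt{R_n(\omega_k)}\Big).$$
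By (9), the last sum is smaller than every negative power of $n$. It follows that
$$\mathbb E\mathcal F_n\ge-\log V(\delta)-O(1)\ge\lambda\log n-O(\log\log n).\qquad∎$$
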